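# Frontiers and the Exponent of MAP Approximation in Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Kwisthout (2015) showed that approximating MAP in Bayesian networks by value, structure, or rank with exponent $o(\mathrm{tw}/\log \mathrm{tw})$, where tw is the tree-width, contradicts the Exponential Time Hypothesis. A refutation of that hypothesis has since been announced. We give a classification that does not depend on it and that applies to every directed acyclic graph $G$. We define a number $\lambda(G)$ and show that MAP on $G$ has a randomized approximation scheme with exponent $\lambda(G)$ in the input size. Under the $k$-Orthogonal Vectors conjecture this exponent is optimal for every $G$, and the same lower bound holds for structure-, rank-, and expectation-approximation. Measured in the cardinality of the variables, the optimal exponent is always at least $\mathrm{tw}+1$. We identify the exact assumption needed for optimality. Finally, assuming only that Clique is not fixed-parameter tractable, we show that MAP can be efficiently approximated on a recursively enumerable class of graphs if and only if $\lambda$ is bounded on that class.

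## 1. Introduction

The MAP problem asks for the most probable joint state of some variables of a Bayesian network, given observations of others, with the remaining variables summed out. It is $\mathsf{NP}^{\mathsf{PP}}$-hard (Park & Darwiche, 2004), and it is NP-hard even for naive Bayes networks (De Campos, 2011). Once the graph $G$ of the network is fixed, the problem takes polynomial time. The question is then how the degree of the polynomial depends on $G$, and whether approximation lowers it.

Building on Marx (2010) and on Kwisthout, Bodlaender, and van der Gaag (2010), Kwisthout (2015) showed that value-, structure-, or rank-approximation in time $f(G)\cdot\|\mathcal B\|^{o(\mathrm{tw}/\log\mathrm{tw})}$ contradicts the Exponential Time Hypothesis (ETH). This theorem loses a logarithmic factor, has no matching algorithm, and does not cover expectation-approximation. Its reduction builds its own graph, so it does not apply to a prescribed network structure (see footnote 5 of that paper). Moreover, a subexponential algorithm for 3SAT was announced in 2026 (see Alman, Li, Pant, Pratt, & Williams, 2026; MIT Hardness Group et al., 2026), so the ETH can no longer serve as evidence of hardness.

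We address all of these points by replacing tree-width with the size of the largest boundary of a connected set of nodes. The closest earlier parameters are the constrained width of Park and Darwiche (2004), which governs variable elimination, and the dominating star size of Dell, Roth, and Wellnitz (2019). The latter gives a conditional lower bound for counting the answers to any fixed conjunctive query, with an upper bound that also involves tree-width. Our node weights are those used by Marx (2011) for constraints given as full tables.

Our algorithm uses two known ideas. Cliquish sets come from the theory of minimal triangulations (Bouchitté & Todinca, 2001). Finding large entries of a nonnegative product by sampling is due to Cohen and Lewis (1999), and sampling from the full posterior is analyzed for MAP by Shorvon, Mallmann-Trenn, and Watson (2026). The step that makes our upper and lower bounds meet is Lemma 3.3, which exploits acyclicity.

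Section 2 gives preliminaries. Section 3 defines the parameters, states the main theorem, and relates it to tree-width. Section 4 gives the algorithms and Section 5 the lower bounds. Section 6 concludes.

## 2. Preliminaries

This section fixes notation, the notions of approximation, and the complexity assumptions. Algorithms run on a random access machine, and running times include reading the input.

### 2.1 Bayesian Networks

A Bayesian network $\mathcal B$ has a directed acyclic graph (DAG) $G$ on a node set $V$. Each node $v$ has a set $\Omega(v)$ of at least two states and a conditional probability table (CPT), listed in full with rational entries. The *family* $F_v$ consists of $v$ and its parents. A *sink* is a node without children. We write $\Omega(S)$ for the set of joint states of $S\subseteq V$. The encoding length of the network is $\|\mathcal B\|$, the number of entries in its largest CPT is $N$, and $c=\max_v|\Omega(v)|$.

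**MAP**
**Instance:** A network $\mathcal B$, a partition of $V$ into an explanation set $\mathbf H\neq\varnothing$, evidence nodes $\mathbf E$, and intermediate nodes $\mathbf I$, and a state $\mathbf e\in\Omega(\mathbf E)$ with $\Pr(\mathbf e)>0$.
**Output:** An explanation $\mathbf h\in\Omega(\mathbf H)$ that maximizes $\Pr(\mathbf h,\mathbf e)$.

In *MAP on $G$* the DAG is fixed, and everything else is part of the input.

### 2.2 Tree-Width and Torsos

Two nodes are adjacent in the moralized graph $G^M$ if they lie in a common family. Paths and connectivity refer to $G^M$ unless stated otherwise. The *boundary* $\partial C$ of a set $C$ consists of the nodes outside $C$ that have a neighbor in $C$.

A tree-decomposition of a graph is a tree of node sets, called bags, such that every edge lies in a bag and the bags containing any given node form a nonempty subtree. Every clique then lies in a bag. A *separator* is the intersection of two adjacent bags. The tree-width $\mathrm{tw}(G)$ is the minimum, over tree-decompositions of $G^M$, of the largest bag size minus one.

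For a graph $K$ and a node set $U$, the *torso* $K\langle U\rangle$ is the graph on $U$ in which two nodes are adjacent if some path of $K$ joins them and has no interior node in $U$. Cutting and concatenating paths shows that

$$(K\langle U\rangle)\langle S\rangle=K\langle S\rangle\quad\text{for } S\subseteq U. \tag{1}$$

The set $U$ is *cliquish* in $K$ if $K\langle U\rangle$ is complete.

### 2.3 Approximating MAP

We use the notions of Kwisthout (2015). An explanation is a *$\rho$-value-approximation* if its probability is at least $1/\rho$ times the optimum. It is an *$m$-rank-approximation* if fewer than $m$ explanations are strictly more probable. A *structure-approximation* is close to an optimal explanation in Hamming distance. An *expectation-approximation* is optimal with some guaranteed probability. Our lower bounds hold for a common weakening of all four.

**Definition 2.1** *A randomized algorithm is a $(\rho,m)$-approximation if, with probability at least $1/m$, its output agrees on at least one variable with some explanation that is a $\rho$-value-approximation or an $m$-rank-approximation.*

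An *approximation scheme* receives $\epsilon\in(0,1]$ and returns a $(1+\epsilon)$-value-approximation with probability at least $2/3$.

### 2.4 Complexity Theory

Our qualitative lower bound assumes that Clique, parameterized by the clique size, is not fixed-parameter tractable. For deterministic algorithms this is $\mathsf{FPT}\ne\mathsf{W[1]}$. Our quantitative bounds use the following problem, where $\langle a_1,\dots,a_k\rangle=\sum_{z}\prod_j a_j[z]$.

**$k$-Max-IP**
**Instance:** Lists $A_1,\dots,A_k$, each of at most $n$ vectors in $\{0,1\}^d$.
**Output:** Vectors $a_j\in A_j$ that maximize $\langle a_1,\dots,a_k\rangle$.

**Definition 2.2** *Let $\sigma$ be the infimum of $b/k$ over all $k\ge2$ and $b\ge 1$ such that $k$-Max-IP has a bounded-error algorithm with running time $n^bd^{O(1)}$.*

Exhaustive search gives $\sigma\le1$. The $k$-Orthogonal Vectors problem ($k$-OV) asks whether some tuple has inner product zero. It reduces to $k$-Max-IP in dimension $kd$ through the coordinatewise identity

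$$1-\prod_j a_j=\sum_j(1-a_j)\prod_{i<j}a_i.$$

The *$k$-OV conjecture* says that there is no $k\ge2$ and $\eta>0$ for which $k$-OV has a bounded-error algorithm with running time $n^{k-\eta}d^{O(1)}$ (see Gao, Impagliazzo, Kolokolova, & Williams, 2017). It therefore implies $\sigma=1$. The conjecture allows dimension far above $\log n$. It is not known to imply the ETH, and we know of no refutation.

The assumption $\sigma>0$ is weaker still. If $\sigma=0$, then for every $\eta>0$ dominating sets of size $r$ can be found in time $n^{\eta r+O(1)}$: split the solution into $k$ nearly equal parts, and represent each candidate part by the vertices it fails to dominate. We state our bounds in terms of $\sigma$, so they hold whatever its value is.

## 3. The Frontier Numbers of a Network

**Definition 3.1** *A frontier of $G$ is a family or the boundary of a nonempty connected set. A weighting $w:V\to[0,\infty)$ is admissible if $w(F_v)\le1$ for all $v$, where $w(S)=\sum_{u\in S}w(u)$. The frontier number and the weighted frontier number are*

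$$\ell(G)=\max_S|S|,\qquad \lambda(G)=\max_{S,w}w(S),$$

*where $S$ ranges over frontiers and $w$ over admissible weightings.*

By linear programming, $\lambda$ is computable and is attained by a rational weighting. Clearly $1\le\lambda\le\ell$.

If $G^M$ is connected and not complete, then $\ell$ is the maximum number of leaves in a spanning tree of $G^M$. Indeed, the leaves are the boundary of the inner nodes. Conversely, a spanning tree of $C$ with $\partial C$ attached extends to a spanning tree with at least $|\partial C|$ leaves. Families add nothing, because each family $F$ contains a node with a neighbor outside $F$, and that node has degree at least $|F|$.

Below, $\tilde O$ hides factors polynomial in $|V|$ and $\log(\|\mathcal B\|/\epsilon)$, and $\omega<2.38$ is the exponent of matrix multiplication.

**Theorem 3.2**

**(a)** *MAP has an approximation scheme that runs on every network in time*
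$$\tilde O\big(\|\mathcal B\|+\min(N^{\lambda(G)},c^{\ell(G)})/\epsilon^2\big).$$
*An exact solution can be found with $|V|^{O(1)}\min(N^{\lambda(G)+1},c^{\ell(G)+\omega-2+o(1)})$ arithmetic operations.*

**(b)** *For every DAG $G$ and every $\alpha<\sigma\lambda(G)$ there is a $\delta>0$ such that MAP on $G$ has no $(1+\epsilon,\|\mathcal B\|^\delta)$-approximation running in time $\|\mathcal B\|^\alpha\epsilon^{-O(1)}$, where $\epsilon$ is part of the input. For $\alpha<\sigma\ell(G)$ the same holds for time $c^\alpha(L/\epsilon)^{O(1)}$, where $L$ is the largest bit-length of a CPT entry.*

**(c)** *For every $\eta>0$ there is a DAG $G$ on which MAP has an approximation scheme running in time $\|\mathcal B\|^{(\sigma+\eta)\lambda(G)}\epsilon^{-O(1)}$.*

**(d)** *Let $\mathcal G$ be a recursively enumerable class of DAGs. If $\lambda$ is bounded on $\mathcal G$, then MAP on $\mathcal G$ can be solved exactly in polynomial time. Otherwise, there are no computable $f,g$ for which it has a $(g(G),g(G))$-approximation running in time $f(G)\|\mathcal B\|^{O(1)}$, unless Clique has a randomized fixed-parameter algorithm. A deterministic approximation of this kind would imply $\mathsf{FPT}=\mathsf{W[1]}$.*

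*The lower bounds hold even when all CPT entries are positive.*

By (a)–(c), the optimal exponent of an approximation scheme equals $\lambda(G)$ for every DAG $G$ **if and only if** $\sigma=1$. In particular, it does so under the $k$-OV conjecture.

The rest of this section proves the two graph-theoretic lemmas behind the algorithms.

### 3.1 Cliquish Sets

**Lemma 3.3** *If $S$ is cliquish in $G^M$, then $|S|\le\ell(G)$, and $w(S)\le\lambda(G)$ for every admissible $w$.*

*Proof.* We may assume that $S$ is nonempty and that $w$ vanishes outside $S$. The neighbors of a sink are exactly its parents, and they form a clique.

Suppose first that $S$ contains a sink $s$. If all parents of $s$ are in $S$, then every path from $s$ with no interior node in $S$ is a single edge, so $S\subseteq F_s$. Otherwise, let $x\notin S$ be a parent of $s$, and let $D$ be the component of $x$ in $G^M-S$. The second node of any path from $s$ equals $x$ or is adjacent to $x$. Since $S$ is cliquish, this gives $S\subseteq\partial D$. In both cases $S$ lies in a frontier.

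Now suppose that $S$ contains no sink. Fix a topological order, and let $v$ be the last node that has a parent in $S$. Call that parent $u$. Every node of $S$ has a child, so all of $S$ strictly precedes $v$. Follow a directed path from $v$ to a sink $s$, possibly with $s=v$. This path avoids $S$. Put

$$S'=(S\setminus\{u\})\cup\{s\},$$

and let $C$ be the component of $u$ in $G^M-S'$.

The directed path shows that $s\in\partial C$. For $x\in S\setminus\{u\}$, take a shortest path from $u$ to $x$ with no interior node in $S$. It has no chord, so $s$ is not an interior node of it. Hence $x\in\partial C$. Thus $S'\subseteq\partial C$, and $|S|=|S'|\le\ell$.

Obtain $w'$ from $w$ by moving the weight of $u$ to $s$. The only family containing $s$ is $F_s$. If $s=v$, then $u\in F_s$, so the weight of $F_s$ does not change. If $s\ne v$, then $F_s$ misses $S$, so $w'(F_s)=w(u)\le1$. Therefore $w'$ is admissible, and $w(S)=w'(S')\le\lambda$. □

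The weighting $w(v)=\log_N|\Omega(v)|$ is admissible. So every frontier and every cliquish set $S$ satisfies

$$|\Omega(S)|\le\Lambda:=\min(N^\lambda,c^\ell). \tag{2}$$

### 3.2 Tree-Decompositions

**Lemma 3.4** *Given a graph $K$ and a node set $X$, one can compute in polynomial time a tree-decomposition of $K$ with at most $|V(K)|^2$ bags such that:*

1. *every separator is a subset of $X$ and is a clique in the torsos of both its bags;*
2. *for every bag $U$, the set $U\cap X$ is cliquish in $K$.*

*Proof.* Start with a single bag, and maintain property 1. Suppose that a bag $U$ contains nodes $a,b\in X$ that are not adjacent in $K\langle U\cap X\rangle$. By (1), the set $(U\cap X)\setminus\{a,b\}$ separates $a$ from $b$ in $T=K\langle U\rangle$. Let $S$ be an inclusion-minimal subset that still does so. Let $P$ and $P'$ be the components of $a$ and $b$ in $T-S$. By minimality, every node of $S$ has a $T$-neighbor in both.

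Replace $U$ by the two adjacent bags $P\cup S$ and $U\setminus P$. Every clique of $T$ lies in one of them. Hence all edges remain covered, and each former neighbor of $U$ can be attached to a new bag containing its separator. These separators remain cliques in the new torsos. The new separator $S$ is a clique in the first torso by paths through $P'$, and in the second by paths through $P$.

By property 1, the nodes $a$ and $b$ shared no bag other than $U$. Now they share none, and no new pair shares a bag. The process therefore ends after at most $\binom{|V(K)|}{2}$ steps. □

**Corollary 3.5** *Every DAG $G$ satisfies $\ell(G)\ge\mathrm{tw}(G)+1$. If its in-degree is at most $\Delta$, then $\lambda(G)\ge(\mathrm{tw}(G)+1)/(\Delta+1)$.*

*Proof.* Apply Lemma 3.4 to $G^M$ with $X=V$, and apply Lemma 3.3 to each bag. For the second claim, the constant weighting $1/(\Delta+1)$ is admissible. □

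## 4. The Sufficiency of Small Frontiers for Efficient Approximation

In this section we prove Theorem 3.2(a). Restrict each evidence variable to its observed state. Apply Lemma 3.4 to $G^M$ with $X=\mathbf H\cup\mathbf E$, and root the tree. Let $\tau$ be the number of bags. For a bag $U_t$, put $X_t=U_t\cap X$, and let $S_t$ be the separator towards its parent, which is empty at the root.

Assign each CPT to a bag containing its family. Let $\Phi_t$ be the product of the CPTs assigned to $t$, and let $g_t$ be the sum of $\Phi_t$ over the states of $U_t\setminus X$. Every intermediate node lies in exactly one bag, so $\Pr(\mathbf h,\mathbf e)=\prod_tg_t$. The optimum is therefore the root value of the recurrence

$$\psi_t(y)=\max_{x\in\Omega(X_t\setminus S_t)}\;g_t(y,x)\prod_{t'\text{ child of }t}\psi_{t'},\qquad y\in\Omega(S_t), \tag{3}$$

where $\psi_{t'}$ is evaluated at the restriction of $(y,x)$ to $S_{t'}$. By (2), each bag has at most $\Lambda$ pairs $(y,x)$. What remains is to deal with the sums $g_t$.

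### 4.1 Value-Approximation

We compute tables $\tilde\psi_t$ from the leaves upwards. Fix $t$, and suppose that the tables of its children are known. Put

$$\Psi=\Phi_t\prod_{t'}\tilde\psi_{t'},\qquad p(y,x)=\sum_{i\in\Omega(U_t\setminus X)}\Psi(y,x,i),\qquad Z(y)=\sum_xp(y,x).$$

**Sampling.** The set $S_t$ and the scope of every factor of $\Psi$ are cliques in $G^M\langle U_t\rangle$. Apply Lemma 3.4 to this torso, with all its nodes in the role of $X$. By (1), the resulting bags are cliquish in $G^M$, so each has at most $\Lambda$ joint states.

Root this second decomposition at a bag containing $S_t$, and run the usual sum-product pass towards the root. This gives all values $Z(y)$ in $\tilde O(\Lambda)$ operations. In each bag, store prefix sums of its table for every state of its parent separator, using $S_t$ at the root. For any $y$ with $Z(y)>0$, we can now draw $(x,i)$ with probability $\Psi(y,x,i)/Z(y)$ by descending the tree with one binary search per bag. A draw costs $\tilde O(1)$ operations.

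**Estimation.** Let $\xi=\epsilon/(4\tau)$ and $J=|\Omega(X_t\setminus S_t)|$. For each $y$ with $Z(y)>0$, take

$$R=\lceil12J\xi^{-2}\ln(12\tau\Lambda)\rceil$$

samples. Let $\hat p(y,x)$ be $Z(y)$ times the observed frequency of $x$, and let $\hat p(y,x)=0$ if $Z(y)=0$. Store a maximizer $x_t(y)$ of $\hat p(y,\cdot)$, and store the maximum as $\tilde\psi_t(y)$. Since $|\Omega(S_t)|\cdot J\le\Lambda$, the total cost is $\tilde O(\Lambda/\epsilon^2)$. The output $\mathbf h$ is read off the choices $x_t$ from the root downwards.

**Correctness.** Write $p^*(y)=\max_xp(y,x)$, so that $p^*(y)/Z(y)\ge1/J$. If a binomial variable has mean at most $\mu$ and $0<\zeta\le1$, then Bernstein's inequality bounds the probability of a deviation above $\zeta\mu$ by $2e^{-\zeta^2\mu/3}$. Take $\zeta=\xi/2$ and $\mu=Rp^*(y)/Z(y)$, and sum over the at most $\tau\Lambda$ triples $(t,y,x)$. With probability at least $5/6$, every estimate is within $\xi p^*(y)/2$ of $p(y,x)$. To leave room for rounding, we use only

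$$|\hat p(y,x)-p(y,x)|\le\xi p^*(y). \tag{4}$$

From (4) we obtain

$$\tilde\psi_t(y)\ge(1-\xi)p^*(y),\qquad p(y,x_t(y))\ge\tilde\psi_t(y)-\xi p^*(y)\ge\frac{1-2\xi}{1-\xi}\,\tilde\psi_t(y).$$

By induction on the tree, the first inequality gives $\tilde\psi_{\rm root}\ge(1-\xi)^\tau\psi_{\rm root}$. The second gives $\Pr(\mathbf h,\mathbf e)\ge\big(\frac{1-2\xi}{1-\xi}\big)^\tau\tilde\psi_{\rm root}$. Hence

$$\Pr(\mathbf h,\mathbf e)\ge(1-2\xi)^\tau\psi_{\rm root}\ge(1-\epsilon/2)\psi_{\rm root}\ge\psi_{\rm root}/(1+\epsilon).$$

**Precision.** Let $T=\tilde O(\Lambda/\epsilon^2)$ bound the number of operations. Use floating-point numbers with $\beta$-bit mantissas. Their exponents need $\tilde O(1)$ bits. While processing a bag, regard the stored tables of its children as exact.

Each prefix sum is formed from nonnegative numbers by additions and multiplications, and each of its terms undergoes $O(T)$ roundings. Its relative error is thus $O(T2^{-\beta})$. Each binary-search draw is then within total variation distance $O(T^22^{-\beta})$ of the ideal draw, and all draws together are within $O(T^32^{-\beta})$. A suitable $\beta=O(\log T)$ makes (4) hold throughout with probability at least $2/3$. This proves the first half of (a). □

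### 4.2 Exact Computation

For a connected set $D\subseteq\mathbf I$, let $\phi_D$ be the product of all CPTs whose families meet $D$, summed over $\Omega(D)$. It is a table on the frontier $\partial D$. Each $g_t$ is a product of CPTs with family in $X_t$ and of tables $\phi_D$ for components $D$ of $G^M[\mathbf I]$. Given these tables, (3) costs $|V|^{O(1)}\Lambda$ operations.

To compute $\phi_D$, choose $v\in D$ and recursively compute $\phi_{D'}$ for the components $D'$ of $D\setminus\{v\}$. Multiply these tables with the CPTs whose families meet $D$ exactly in $v$, and sum out $v$. All factors have scope in $S=\partial D\cup\{v\}$, and $|\Omega(S)|\le N^{\lambda+1}$. At most $|V|$ sets $D$ arise, which proves the first bound. The numbers involved have polynomial length, so the running time is $\|\mathcal B\|^{\lambda+O(1)}$. This also proves the first assertion of (d).

For the second bound, only steps with $|S|=\ell+1$ need attention. By Lemma 3.3, such an $S$ contains nodes $a,b$ that are not adjacent in $G^M\langle S\rangle$. Neither is $v$, because $D$ is connected. The scope of each factor is a clique in this torso, so no factor involves both $a$ and $b$. For each state of $S\setminus\{a,b,v\}$, the step is therefore one product of matrices of size at most $c\times c$. It costs $|V|^{O(1)}c^{\ell-2+\omega+o(1)}$ operations in total. □

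## 5. The Necessity of Small Frontiers for Efficient Approximation

We now prove parts (b), (c), and (d) of Theorem 3.2. Our reductions leave the given DAG unchanged.

### 5.1 Structure-Preserving Reductions

Suppose that $C$ is connected and that $\partial C$ is not contained in a family. If $C$ contains a sink $s$, then $C\neq\{s\}$, so $s$ has a neighbor in $C$. The neighbors of $s$ form a clique, so $C\setminus\{s\}$ is connected and has boundary $\partial C\cup\{s\}$. Repeating this removes all sinks from $C$.

Consequently, if $\lambda>1$, there are a connected set $C$ without sinks and a rational admissible $w$, supported on $\partial C$, with $w(\partial C)=\lambda$. We call $(C,w)$ an *optimal pair*. Likewise, if $\ell$ exceeds the size of every family, then $\ell=|\partial C|$ for a connected $C$ without sinks.

Fix a connected set $C$ without sinks, and put $H=\partial C$. A *selection system* consists of:

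- a finite nonempty set $Y_u$ for each $u\in H$, with a vector $a(y_u)\in\{0,1\}^d$ for each $y_u\in Y_u$;
- for each $v\in V$, a possibly trivial constraint $Q_v$ on $(y_u)_{u\in F_v\cap H}$.

The *score* $W(y)$ of $y=(y_u)_{u\in H}$ is the inner product of its vectors if all constraints hold, and zero otherwise. Let $W^*$ be the maximum score. For $v\notin H$ we put $|Y_v|=1$.

**Lemma 5.1** *A selection system yields a MAP instance on $G$ with explanation set $H$ and $|\Omega(v)|\le5d^{|V|}|Y_v|$ for all $v$. Its CPT entries are positive and have $O(|V|\log c)$ bits. Every explanation specifies a tuple $y$, and for some $\kappa>0$:*

1. *every $\mathbf h$ that specifies $y$ has $\Pr(\mathbf h,\mathbf e)\le\kappa(W(y)+1/2)$;*
2. *every $y$ is specified by some $\mathbf h$ with $\Pr(\mathbf h,\mathbf e)\ge\kappa(W(y)-1/4)$.*

We first describe the network. Let $J=4d^{|C|}$. Nodes in $C$ have states $\{1,\dots,d,\bot\}$. A node $u\in H$ has states $Y_u\times\{0,\dots,J\}$. All other nodes are binary and are observed to be TRUE.

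The *test at $v$* requires that $Q_v$ holds. If $F_v$ meets $C$, it also requires that all nodes of $F_v\cap C$ hold the same value $z\ne\bot$, and that $a(y_u)[z]=1$ for all $u\in F_v\cap H$. The CPTs are defined by the following process, in which a node uses its own newly drawn value in its test.

- A node in $C$ draws $z$ uniformly from $\{1,\dots,d\}$. It takes state $z$ if its test passes, and $\bot$ otherwise.
- A node $u\in H$ draws $y_u$ uniformly from $Y_u$. It takes state $(y_u,0)$ if its test passes. Otherwise it takes state $(y_u,j)$ with $j$ uniform in $\{1,\dots,J\}$.
- Any other node is TRUE exactly if its test passes.

*Proof.* If the test at a node of $C$ fails, then so do the tests at its children. Such a node has at least one child, and its children lie in $C\cup H$. By acyclicity, the failure reaches $H$. Hence all tests pass if and only if $\mathbf e$ holds and all second components in $H$ are zero.

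The set $C$ is connected, every node of $H$ has a neighbor in $C$, and every edge lies in a family. So all tests pass if and only if all constraints hold, all nodes of $C$ draw the same $z$, and $a(y_u)[z]=1$ for every $u\in H$. Put

$$\kappa=d^{-|C|}\prod_{u\in H}|Y_u|^{-1}.$$

The explanation $((y_u,0))_{u\in H}$ then has joint probability $\kappa W(y)$ with $\mathbf e$. An explanation with a nonzero second component has probability at most $J^{-1}\prod_u|Y_u|^{-1}=\kappa/4$.

Finally, mix every conditional distribution with the uniform distribution at rate $\kappa/(4|V|)$. This makes all entries positive. By coupling, it changes the probability of any event by at most $\kappa/4$. The bounds on cardinalities and bit-lengths follow from the construction. □

The next lemma handles all four notions of approximation at once.

**Lemma 5.2** *Let a selection system, a number $\rho\ge1$, and an integer $m\ge1$ be given. With at most $(4|V|^2m)^{|V|}$ calls to a $(\rho,m)$-approximation, one finds with probability at least $2/3$ a tuple $y$ such that*

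$$W(y)\ge\frac{W^*-1/4}{\rho^{|V|}}-\frac12. \tag{5}$$

*All calls use a single network on $G$, in which $|\Omega(v)|\le5md^{|V|}|Y_v|$.*

*Proof.* Replace each element of each $Y_u$ by $m$ identical copies, and apply Lemma 5.1. Add any assignment to a proper subset of $H$ to the evidence. By symmetry among the copies, the resulting instance has at least $m$ optimal explanations. Every $m$-rank-approximation for it is therefore optimal.

We grow a search tree of partial assignments to $H$, starting from the empty one. At an incomplete assignment, add it to the evidence and run the algorithm $3|V|m$ times. For each output and each unassigned $u\in H$, create a child that fixes $u$ as in that output.

With probability at least $1-e^{-3|V|}$, some child has a best completion within a factor $\rho$ of the best completion of its parent. Following such children, with probability at least $1-|V|e^{-3|V|}\ge2/3$ we reach a leaf that is a $\rho^{|V|}$-value-approximation. Return the tuple of highest score among the leaves. Lemma 5.1 gives (5). □

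### 5.2 The Optimal Exponent

*Proof of Theorem 3.2(b).* An algorithm must read its input, so we may assume $\alpha\ge1$. Then $\lambda>1$, and there is an optimal pair $(C,w)$. Let $q$ be a large common multiple of the denominators of $w$, and put $k=q\lambda$.

Given an instance of $k$-Max-IP, allot $qw(u)$ of its lists to each $u\in H$. Let $Y_u$ be the Cartesian product of these lists, and let $a(y_u)$ be the coordinatewise product of the chosen vectors. An empty product is the all-ones vector. There are no constraints, so scores are inner products.

Apply Lemma 5.2 with $m=nd$ and $\rho=1+\epsilon$, where $\epsilon=1/(8|V|d)$. Then $\rho^{|V|}\le1+1/(4d)$. As $W^*\le d$, inequality (5) gives $W(y)>W^*-1$. Scores are integers, so $y$ is optimal.

Since $w$ is admissible, each CPT has at most $n^q(5nd^{|V|+1})^{|V|}$ entries. For large $n$ we thus have

$$\|\mathcal B\|\le n^q(nd)^\gamma,$$

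where $\gamma$ depends only on $G$. Put $\delta=1/(q+\gamma)$. Then $\|\mathcal B\|^\delta\le m$, so an algorithm as in (b) is a $(\rho,m)$-approximation on this network.

Building the network, making the calls, and scoring the leaves takes time $n^{\alpha q+\gamma'}d^{O(1)}$, where $\gamma'$ depends only on $G$ and $\alpha$. For large $q$ we have $(\alpha q+\gamma')/k<\sigma$. This contradicts Definition 2.2.

For the statement about $c$, we may assume that $\alpha\ge|F_v|$ for all $v$, since otherwise the input cannot be read. Then $\ell$ exceeds the size of every family, so $\ell=|\partial C|$ for a connected $C$ without sinks. Allot $q$ lists to each node of $\partial C$, so that $k=q\ell$. Now $c\le n^q(nd)^\gamma$, each CPT has at most $c^\alpha$ entries, and $L=O(\log(nd))$. With $\delta$ small enough that $\|\mathcal B\|^\delta\le nd$, the same calculation applies. □

*Proof of Theorem 3.2(c).* Choose $k$ and $b$ as in Definition 2.2 with $b/k<\sigma+\eta/2$. Let $G$ consist of a root with $kq$ children, so that $\lambda(G)=kq$. If the root is not intermediate, we try its states and treat the children separately. This takes time $\|\mathcal B\|^{O(1)}$.

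Otherwise, divide $\mathbf H$ into $k$ groups of at most $q$ nodes. Then

$$\Pr(\mathbf h,\mathbf e)=\sum_zp_z\prod_{j=1}^kf_j(\mathbf h_j,z),$$

where $z$ ranges over the states of the root and $\mathbf h_j$ is the state of group $j$. Move factors into $p_z$ so that $\max_{\mathbf h_j}f_j(\mathbf h_j,z)=1$ for all $j$ and $z$. Rescale the objective so that $\max_zp_z=1$. The optimum is now at least 1.

Absorb $p_z$ into $f_1$, and round all $f_j$ down to multiples of $1/T$, where $T=\lceil2kc/\epsilon\rceil$. Each objective value drops by at most $\epsilon/2$. An optimum of the rounded objective is therefore a $(1+\epsilon)$-value-approximation.

Represent $\mathbf h_j$ by a Boolean vector indexed by $(z,i_1,\dots,i_k)$ with $1\le i_1,\dots,i_k\le T$. It has a one exactly where $i_j\le Tf_j(\mathbf h_j,z)$. The inner product equals $T^k$ times the rounded objective. This is an instance of $k$-Max-IP with $n\le c^q$ and $d\le cT^k$. It can be built and solved in time $\|\mathcal B\|^{qb+O(1)}\epsilon^{-O(1)}$, where the constants in the exponents do not depend on $q$. Taking $q$ large proves the claim. □

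### 5.3 Arbitrary Constant Ratios

Larger ratios require a gap in the scores. The next lemma is known. It is the disjointness protocol of Aaronson and Wigderson (2009), used to create gaps by Abboud, Rubinstein, and Williams (2017). The multiparty approach, including its use for Clique, is due to Karthik, Laekhanukit, and Manurangsi (2019). We include the short proof.

**Lemma 5.3** *For all $k,d,t\ge1$ there are a set $\mathcal A$ and numbers $d'$ and $R\ge2^t$, with $|\mathcal A|,d'\le2^{O(kt\sqrt d\log(2kd))}$, such that the following holds. Within the same time bound, one can compute from $j\le k$, $a\in\{0,1\}^d$, and $\mu\in\mathcal A$ a vector $E_j(a,\mu)\in\{0,1\}^{d'}$. The value*

$$\max_{\mu_1,\dots,\mu_k}\langle E_1(a_1,\mu_1),\dots,E_k(a_k,\mu_k)\rangle$$

*equals $R$ if $\langle a_1,\dots,a_k\rangle=0$, and is at most $2^{-t}R$ otherwise.*

*Proof.* Let $s=\lceil\sqrt d\rceil$, and choose a prime $p$ with $2ks<p\le4ks$. Write $a_j$ as an $s\times s$ array, padded with zeros. Let $P_{j,i}$ be the polynomial over $\mathbb F_p$ of degree below $s$ whose values at $1,\dots,s$ form row $i$. The polynomial $P=\sum_i\prod_jP_{j,i}$ has degree below $ks$. Since $p>s$, it vanishes at $1,\dots,s$ if and only if $\langle a_1,\dots,a_k\rangle=0$.

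Let $\mathcal A$ consist of the polynomials of degree below $ks$ that vanish at $1,\dots,s$. The new coordinates are the triples $(\mu,r,\theta)$ with $\mu\in\mathcal A$, $r\in\mathbb F_p^t$, and $\theta\in\mathbb F_p^{k\times s\times t}$ that satisfy $\mu(r_l)=\sum_i\prod_j\theta_{j,i,l}$ for all $l$. The vector $E_j(a_j,\mu_j)$ has a one at such a triple if $\mu=\mu_j$ and $\theta_{j,i,l}=P_{j,i}(r_l)$ for all $i,l$.

The inner product is zero unless all $\mu_j$ equal one polynomial $\mu$. In that case it counts the $r$ with $\mu(r_l)=P(r_l)$ for all $l$. This count is $R=p^t$ if $\mu=P$, and at most $(ks)^t\le2^{-t}R$ otherwise. □

We will choose $t$ with $2^t\ge4\rho^{|V|}$. If $W^*=R$, then (5) gives

$$W(y)\ge3\cdot2^{-t}R-\tfrac12>2^{-t}R. \tag{6}$$

**Corollary 5.4** *Let $1\le\alpha<\lambda(G)$, and let $\rho,m$ be constants. If MAP on $G$ has a $(\rho,m)$-approximation running in time $O(\|\mathcal B\|^\alpha)$, then for some $k\ge2$ the problem $k$-OV has a bounded-error algorithm running in time $n^{k\alpha/\lambda(G)+o(1)}2^{O(\sqrt d\log d)}$.*

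*Proof.* Take $k=q\lambda$ as in Section 5.2. Replace each vector $a$ of list $j$ by all vectors $E_j(a,\mu)$, and allot the lists as before. Lemma 5.2 makes a constant number of calls on a network of size $n^{q+o(1)}2^{O(\sqrt d\log d)}$. Accept if the returned score exceeds $2^{-t}R$. This is correct by Lemma 5.3 and (6). □

Thus $\lambda(G)$ is the optimal exponent for every constant ratio $\rho>1$, under the stronger assumption that $k$-OV needs time $n^{k-o(1)}$ already in dimension $(\log n)^{1.9}$. The dichotomy needs no such assumption.

*Proof of Theorem 3.2(d).* The bounded case was settled in Section 4.2. Suppose that $\lambda$ is unbounded on $\mathcal G$. We want to decide whether a graph $\Gamma$ has a clique of size $r\ge3$. Let $s=\binom r2$, and name the vertices of $\Gamma$ by strings of $b=\lceil\log_2|V(\Gamma)|\rceil$ bits. Enumerate $\mathcal G$ until a DAG $G$ with $\lambda(G)\ge2s$ appears. Compute an optimal pair $(C,w)$, and put $H=\partial C$. The time for this depends only on $r$.

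We claim that $H$ contains $s$ disjoint *groups*, each contained in a family and each of weight above $1/2$. Suppose that fewer than $s$ have been chosen. Each has weight at most 1, so the remaining nodes of $H$ have total weight above $\lambda/2$. If every family had remaining weight at most $1/2$, we could double the remaining weights and set all others to zero. This would be an admissible weighting that gives $H$ weight above $\lambda$, which is impossible. Some family therefore supplies the next group.

Give each $u\in H$ its own $\lceil4bw(u)\rceil$ Boolean variables. Every group then holds at least $2b$ bits, and every family holds at most $4b+|V|$ bits. Associate the groups with the pairs $\{i,j\}\subseteq\{1,\dots,r\}$. In the group for $\{i,j\}$, use $2b$ bits to name the $i$th and $j$th clique vertices. The constraint $Q_v$ of a family containing this group requires these two vertices to be adjacent in $\Gamma$.

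It remains to enforce that all names given to the $i$th vertex agree, for each $i$. This is a conjunction of $d\le4sb$ clauses, two for each equality between bits. Map an assignment to the bits of $u$ to the vector marking the clauses that this assignment does not itself satisfy. All clauses hold if and only if the resulting $|H|$ vectors have inner product zero.

Put $\rho=m=\lceil g(G)\rceil$, and take the least $t$ with $2^t\ge4\rho^{|V|}$. Apply Lemma 5.3 with $k=|H|$. Let $Y_u$ consist of all pairs of an assignment to the bits of $u$ and an element of $\mathcal A$, with the vectors provided by the lemma. If $\Gamma$ has an $r$-clique, then $W^*=R$. Otherwise $W^*\le2^{-t}R$. By (6), Lemma 5.2 distinguishes the two cases.

Each CPT has at most

$$2^{4b+|V|}\big(5m|\mathcal A|(d')^{|V|}\big)^{|V|}\le2^{4b}\cdot2^{f_1(r)\sqrt b\log(2b)}\le f_2(r)\,2^{5b}$$

entries, for computable functions $f_1,f_2$. The number of calls depends only on $r$. An approximation running in time $f(G)\|\mathcal B\|^{O(1)}$ thus gives a fixed-parameter algorithm for Clique. This algorithm is deterministic if the approximation is. □

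### 5.4 Discussion

Table 1 summarizes the bounds for an arbitrary fixed DAG.

| Task | Upper bound | Lower bound | Assumption |
|---|---|---|---|
| value, ratio $1+\epsilon$ | $\lambda$ | $\sigma\lambda$ | none |
| value, ratio $1+\epsilon$ | $\lambda$ | $\lambda$ | $k$-OV |
| structure, rank, expectation, exact | $\lambda+1$ (arithmetic operations) | $\lambda$ | $k$-OV |
| value, any constant ratio above 1 | $\lambda$ | $\lambda$ | $k$-OV in dimension $(\log n)^{1.9}$ |

*Table 1: Exponents of $\|\mathcal B\|$ for MAP on a fixed DAG.*

To compare with Kwisthout (2015), take any class of DAGs with bounded in-degree and unbounded tree-width. If $\sigma>0$, then Theorem 3.2(b) and Corollary 3.5 exclude exponent $o(\mathrm{tw})$ for approximation schemes and for structure-, rank-, and expectation-approximation. No logarithm is lost.

The same holds for the networks built in Section 4.2 of that paper. Their constraint and conjunction nodes form a connected set. Giving weight $1/2$ to each constrained variable shows that $\lambda\ge\mathrm{tw}/2-O(1)$.

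Tree-width does not determine the exponent, however. A naive Bayes structure with $k$ leaves has tree-width 1 and $\lambda=k$. A complete DAG on $k$ nodes has tree-width $k-1$ and $\lambda=1$, because its last CPT is as large as the joint distribution. One could recover a qualitative version of the earlier theorem by substituting the $\mathsf{W[1]}$-hardness theorem of Grohe (2007) into its reduction. That would cover only the networks built there, whereas Theorem 3.2(d) classifies all recursively enumerable classes.

Our lower bounds let the input choose the explanation set, and they use large cardinalities. They do not sharpen the known bounds for a single explanation variable, for inference, or for constant additive error.

## 6. Conclusion

We have shown that the exponent of approximating MAP on a DAG $G$ lies between $\sigma\lambda(G)$ and $\lambda(G)$, and that the constant $\sigma$ cannot be increased. Under the $k$-OV conjecture, this determines the optimal exponent of an approximation scheme for every network structure. Under the assumption that Clique has no randomized fixed-parameter algorithm, bounded $\lambda$ characterizes the tractable classes for exact computation and for all four notions of approximation. It remains open whether exact MAP, or a deterministic approximation scheme, can attain exponent $\lambda(G)$ on every DAG.
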